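# INTEGRALITY GAPS OF ITERATED CHVÁTAL-GOMORY CLOSURES IN THE 0/1 CUBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the integrality gap a given number of Chvátal-Gomory rounds is guaranteed to close. For every rational polytope in $[0,1]^n$, $n\ge2$, that contains an integer point, $n-1$ rounds close at least one third of the gap between the cube and the integer hull, in every direction. One round fewer may close nothing, and the constant $1/3$ is asymptotically optimal even for $n+o(n)$ rounds. For packing and covering polytopes in the cube with non-negative objectives, we show that the worst integrality gap after $t\ge2$ rounds is $n/(2t-1)+O(1)$ and $n/(4t)+O(1)$, respectively.

## 1. Introduction

The Chvátal-Gomory closure of a polytope $P\subseteq[0,1]^n$ is
$$P':=\{x : ax\le\lfloor b\rfloor \text{ whenever } a\in\mathbb Z^n \text{ and } ax\le b \text{ is valid for } P\}.$$
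All polytopes in this article are rational, so $P'$ is a polytope as well. Put $P^{(0)}:=P$ and $P^{(t+1)}:=(P^{(t)})'$. This sequence reaches the integer hull $P_I:=\operatorname{conv}(P\cap\mathbb Z^n)$ after a finite number of rounds, called the *rank* $\operatorname{rk}(P)$. Polynomial upper bounds on the rank were proved in [2, 7], and polytopes of rank greater than $n$ were constructed in [7, 9]. The largest rank in the cube is now known to be $\Theta(n^2)$, by the lower bound of Rothvoß and Sanità [10] and the upper bound of Del Pia [6].

Write $e$ for the all-one vector, $e_i$ for the unit vectors, and $[n]:=\{1,\dots,n\}$. The constructions in [7, 9] use the polytope
$$A_n:=\Big\{x\in[0,1]^n:\sum_{i\in I}x_i+\sum_{i\notin I}(1-x_i)\ge\tfrac12\ \text{ for all } I\subseteq[n]\Big\},$$
which has no integer point. We will need the following known facts.

**Lemma 1.1.** *Let $P\subseteq[0,1]^n$ be a polytope.*

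1. [5, Lemma 5.17] *If $F$ is a face of the cube, then $(P\cap F)^{(t)}=P^{(t)}\cap F$ for all $t$.*
2. [2] *If $P_I=\emptyset$, then $P^{(n)}=\emptyset$.*
3. [4, Lemma 7.2] *For $0\le t\le n-1$, every point of $\{0,\frac12,1\}^n$ with exactly $t+1$ entries $\frac12$ lies in $A_n^{(t)}$.*

Pokutta and Stauffer connected the rank with the *integrality gap*, the largest ratio $\max_Pcx/\max_{P_I}cx$ over $c\ge0$. They follow a geometric progression of points through the closures and obtain the next result.

**Theorem 1.2.** [9, Theorem 4.1] *If $P\subseteq[0,1]^n$ contains $0,e_1,\dots,e_n$ and has integrality gap $k$, then $\operatorname{rk}(P)\ge\log_2k$.*

Similar bounds hold for other closures [3], and gaps that survive many rounds are known for particular problems [12]. We study the opposite question: how much of the gap *must* be gone after $t$ rounds, whatever the polytope?

For general polytopes we measure progress from the cube. Let $\kappa(n,t)$ be the largest $\kappa\in[0,1]$ such that
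$$P^{(t)}\subseteq\kappa P_I+(1-\kappa)[0,1]^n \tag{1}$$
for all polytopes $P\subseteq[0,1]^n$ with $P_I\ne\emptyset$. In other words, for every linear objective, the bound given by $P^{(t)}$ covers at least a fraction $\kappa$ of the distance from the optimum over the cube to the integer optimum.

The closest earlier result is due to Benchetrit, Fiorini, Huynh, and Weltge [1, Corollary 11]. It is stated in terms of a parameter called the notch, which is at most $n$, and it gives $\kappa(n,t)\ge1-n/(t+1)$. For $t=n+o(n)$ this bound tends to zero. We show that the true value has a jump. For $n\ge2$,
$$\kappa(n,n-2)=0,\qquad \kappa(n,n-1)\ge\tfrac13,\qquad \kappa(n,t)=\tfrac13+o(1)\ \text{ if } n-1\le t\le n+o(n).$$

Packing and covering polytopes make progress much earlier. Call $P\subseteq[0,1]^n$ *monotone* if $0\le y\le x\in P$ implies $y\in P$, and *up-monotone* if $e-P$ is monotone. Let $\Gamma_{\rm pack}(n,t)$ and $\Gamma_{\rm cov}(n,t)$ be the smallest numbers such that, for all $c\ge0$,
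$$\max_{P^{(t)}}cx\le\Gamma_{\rm pack}(n,t)\max_{P_I}cx\quad\text{for all non-empty monotone }P,$$
$$\min_{P_I}cx\le\Gamma_{\rm cov}(n,t)\min_{P^{(t)}}cx\quad\text{for all non-empty up-monotone }P.$$
For $1\ll t\ll n$, the method and examples of [9, Sections 2 and 3] give $\Gamma_{\rm pack}(n,t)\ge(1-o(1))\,n/(\mathfrak e t)$, where $\mathfrak e=2.718\ldots$ The depth bound of [4, Theorem 9.1] gives the matching order for 0/1 objectives, but that bound grows with the 1-norm of the objective. We treat arbitrary weights and find the exact leading terms. For all $n\ge1$ and $t\ge2$,
$$0\le\Gamma_{\rm pack}(n,t)-\frac n{2t-1}\le11,\qquad 0\le\Gamma_{\rm cov}(n,t)-\frac n{4t}\le5.$$

Section 2 contains the tools. Section 3 proves the one-third bound and its optimality, and Section 4 deals with packing and covering.

## 2. Techniques for bounding the depth

The *depth* of an inequality valid for $P_I$ is the least $t$ for which it is valid for $P^{(t)}$. For $S\subseteq[n]$ let $\chi^S$ be its characteristic vector, and write $x(S):=\sum_{i\in S}x_i$ and $c_Sx:=\sum_{i\in S}c_ix_i$. We identify faces of the cube with cubes of lower dimension.

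The closure preserves inclusions and commutes with the flips $x_i\mapsto1-x_i$. By compactness, if $(a,\beta)\in\mathbb Z^{n+1}$ and $ax<\beta+1$ throughout $P$, then $ax\le\beta$ is valid for $P'$.

Our tool for lower bounds is the progression of [9, Lemma 2.1], which in turn derives from [4, Lemma 2.1]. The change is that round $t$ only has to deal with inequalities valid for $P^{(t)}$, rather than for $P_I$. This lets us use fractional points that are known to survive for other reasons.

**Lemma 2.1.** *Let $P$ be a polytope containing $0$ and $x^*$, and let $\delta_1,\dots,\delta_T>0$. Suppose that, for each $t\in[T]$, the point $x^*$ satisfies every inequality $ax\le\beta$ valid for $P^{(t)}$ with $(a,\beta)\in\mathbb Z^{n+1}$ and $\beta<\delta_t$. Then $\lambda x^*\in P^{(T)}$ for*
$$\lambda=\prod_{t=1}^T\frac{\delta_t}{\delta_t+1}\ \ge\ 1-\sum_{t=1}^T\frac1{\delta_t}.$$

*Proof.* Let $\lambda_t$ be the product of the first $t$ factors, and assume inductively that $\lambda_{t-1}x^*\in P^{(t-1)}$. Let $ax\le b$ be valid for $P^{(t-1)}$ with $a\in\mathbb Z^n$, and put $\beta:=\lfloor b\rfloor$. Then $\beta\ge0$, and $ax\le\beta$ is valid for $P^{(t)}$. If $\beta<\delta_t$, then $ax^*\le\beta$ by assumption, so $\lambda_tax^*\le\beta$. If $\beta\ge\delta_t$, then
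$$\lambda_tax^*\le\frac{\delta_t}{\delta_t+1}(\beta+1)\le\beta .$$
Hence $\lambda_tx^*\in P^{(t)}$. □

We turn to upper bounds. The next proof is the induction of [1, Lemma 10 and proof of Theorem 1], with the size of the support tracked in place of the notch.

**Lemma 2.2.** *Let $P\subseteq[0,1]^n$ be a polytope with $P_I\neq\emptyset$. Let $ax\ge\delta$ be valid for $P_I$, where $\delta\ge1$ is an integer and $a\in\mathbb Z_+^n$ has exactly $\sigma$ non-zero entries. Then its depth is at most $n-\sigma+2\delta-1$. If $P$ is up-monotone, its depth is at most $\delta$.*

*Proof.* Let $S$ be the support of $a$, which is non-empty. Suppose first that $\delta=1$. The face $F=\{x:x(S)=0\}$ of the cube contains no integer point of $P$, so $P^{(n-\sigma)}\cap F=\emptyset$ by Lemma 1.1. If $P$ is up-monotone, then already $P\cap F=\emptyset$, since otherwise $e-\chi^S\in P$. In both cases one further round gives $ax\ge1$.

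Now let $\delta\ge2$. For $i\in S$ the inequality $(a-e_i)x\ge\delta-1$ is valid for $P_I$ and has at least $\sigma-1$ non-zero coefficients. By induction it is valid for $P^{(r)}$, where $r=n-\sigma+2\delta-2$ in general and $r=\delta-1$ in the up-monotone case. So every $x\in P^{(r)}$ satisfies $ax\ge\delta-1+\max_{i\in S}x_i$. In particular $ax>0$, so the maximum is positive and $ax>\delta-1$. One further round gives $ax\ge\delta$. □

For packing inequalities we enlarge the support step by step, by the classical averaging argument for cardinality constraints (cf. [4]). For integers $d\ge1$ and $m\ge0$ let
$$f_d(m):=m+\max\{1,\lfloor(m-1)/d\rfloor\},$$
and let $f_d^t$ be the $t$-th iterate of $f_d$.

**Lemma 2.3.** *Let $P\subseteq[0,1]^n$ be a polytope, $g\in\mathbb Z_+^n$, $W\subseteq[n]$, and $d\ge1$ an integer. Suppose that*
$$gx+|S|\le d\quad\text{whenever } S\subseteq W,\ x\in P,\text{ and } x_i=1\text{ for all } i\in S. \tag{2}$$
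*Then $gx+x(S)\le d$ is valid for $P^{(t)}$ for all $S\subseteq W$ with $|S|\le f_d^t(0)$. If $g=0$, this holds for $|S|\le f_d^t(d)$.*

*Proof.* For $t=0$ the first claim is (2) with $S=\emptyset$, and the second is trivial. Suppose that the inequalities with $|S|\le m$ are valid for $P^{(t)}$. Let $x\in P^{(t)}$ and $S\subseteq W$ with $m<|S|\le f_d(m)$. It suffices to show that $gx+x(S)<d+1$.

If $|S|=m+1$, then $gx+x(S)\le d+\min_{i\in S}x_i$. This is less than $d+1$ unless the minimum is $1$, and in that case (2) applies.

If $|S|>m+1$, then $|S|\le m+(m-1)/d$. Averaging over the $m$-subsets of $S$ gives $gx+\frac m{|S|}x(S)\le d$. As $gx\ge0$, we get $gx+x(S)\le d|S|/m<d+1$. □

The second part of the following corollary combines Lemma 2.3 with bit scaling, an idea used in [2, 7]. Unlike [4, Theorem 9.1], its bound does not involve the norm of $a$.

**Corollary 2.4.** *Let $P\subseteq[0,1]^n$ be a non-empty monotone polytope.*

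1. *If $x(W)\le d$ is valid for $P_I$, where $d\ge1$ is an integer and $|W|\le2t-1$, then it is valid for $P^{(t)}$.*
2. *If $ax\le d$ is valid for $P_I$, where $d\in\mathbb Z_+$ and $a\in\mathbb Z^n_+$ has at most $N\ge1$ non-zero entries, then its depth is at most $1+14\sqrt{Nd}$.*

*Proof.* (1) Condition (2) holds with $g=0$, because a point of $P$ with ones on $S$ forces $\chi^S\in P$. For $t\le d+1$ we have $f_d^t(d)=d+t\ge2t-1$. Every later step has length at least $2$, so $f_d^t(d)\ge2t-1$ for all $t$.

(2) We use induction on $d$, for all dimensions simultaneously. If $d=0$ and $a_i>0$, then $e_i\notin P$. Hence $x_i<1$ on $P$ and $x_i=0$ on $P'$, so the depth is at most $1$.

Let $d\ge1$. Write $a=2b+\chi^W$ with $b\in\mathbb Z^n_+$, and put $r:=\lfloor1+14\sqrt{Nd/2}\rfloor$. We claim that $P^{(r)}$ satisfies (2) with $g=2b$.

Let $S\subseteq W$, let $F$ be the face of the cube on which $x_i=1$ for all $i\in S$, and assume that $P\cap F\ne\emptyset$. Then $P\cap F$ contains $\chi^S$ and is monotone in the coordinates outside $S$. Its integer points satisfy $2bx+|S|\le ax\le d$, and hence
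$$\sum_{i\notin S}b_ix_i\le d':=\lfloor(d-|S|)/2\rfloor-b(S).$$
Here $0\le d'\le d/2$, where the first inequality comes from the point $\chi^S$. By induction and Lemma 1.1, the displayed inequality is valid for $P^{(r)}\cap F$. This proves the claim.

For all $m\ge0$ we have $f_d(m)-m\ge\max\{1,m/(2d)\}$. Thus $f_d^j(0)\ge j$, and summing the step lengths gives $f_d^j(0)\ge j(j-1)/(4d)$. This is at least $N\ge|W|$ for $j=\lceil2\sqrt{Nd}\,\rceil+1\le4\sqrt{Nd}$. By Lemma 2.3, the depth of $ax\le d$ is at most
$$r+j\le1+(14/\sqrt2+4)\sqrt{Nd}\le1+14\sqrt{Nd}.\qquad\square$$

## 3. Closing one third of the gap

By Lemma 2.2, a covering inequality whose right-hand side is at most half the size of its support is available after $n-1$ rounds. These inequalities are enough to approximate every objective.

**Theorem 3.1.** *Let $n\ge2$. Then $\kappa(n,t)=0$ for $t\le n-2$, and*
$$\kappa(n,n-1+s)\ge\frac{n+s}{3n+s}\qquad\text{for all integers } s\ge0.$$
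*In particular, every polytope $P\subseteq[0,1]^n$ with $P_I\neq\emptyset$ satisfies*
$$P^{(n-1)}\subseteq\tfrac13P_I+\tfrac23[0,1]^n.$$

*Proof.* The polytope $P=\operatorname{conv}(A_n\cup\{0\})$ has $P_I=\{0\}$, and $(1,\frac12,\dots,\frac12)\in P^{(n-2)}$ by Lemma 1.1. This gives the first statement.

For the second, put $\theta:=(n+s)/(3n+s)$. An inclusion of polytopes can be checked by minimizing linear functions, and after flips we may assume that the objective $c$ is non-negative. So let $x\in P^{(n-1+s)}$. We have to show that $cx\ge\theta\min_{z\in P_I}cz$. Define
$$L:=\{i:x_i<\theta\},\qquad\sigma:=|L|,\qquad\mu:=\min_{z\in P_I}c_Lz.$$
We have $\min_{P_I}cz\le\mu+c([n]\setminus L)$, and $x_i\ge\theta$ outside $L$. It therefore suffices to prove that $c_Lx\ge\theta\mu$. We may assume that $\mu>0$, and hence that $\sigma\ge1$.

Put $\delta:=\lfloor(\sigma+s)/2\rfloor$. Suppose that $\delta=0$. Then $s=0$ and $L=\{i\}$ for some $i$, and $z_i=1$ on $P_I$. Choose $j\ne i$. By Lemma 2.2, applied before and after flipping coordinate $j$, both $z_i+z_j\ge1$ and $z_i+(1-z_j)\ge1$ have depth at most $n-1$. Thus $x_i\ge\frac12>\theta$, a contradiction. So $\delta\ge1$.

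Define
$$a_i:=\lfloor(\delta-1)c_i/\mu\rfloor+1\quad\text{for } i\in L,\qquad a_i:=0\quad\text{for } i\notin L.$$
Every integer point $z\in P$ has a one in $L$, so $az>(\delta-1)c_Lz/\mu\ge\delta-1$. Hence $az\ge\delta$ is valid for $P_I$. By Lemma 2.2 its depth is at most $n-\sigma+2\delta-1\le n-1+s$. Consequently
$$\delta\le ax\le(\delta-1)\frac{c_Lx}{\mu}+x(L)<(\delta-1)\frac{c_Lx}{\mu}+\theta\sigma. \tag{3}$$
On the other hand, $2n\delta\ge n(\sigma-1+s)\ge(n+s)(\sigma-1)$. Dividing by $3n+s$ gives $(1-\theta)\delta\ge\theta(\sigma-1)$, that is, $\delta-\theta\sigma\ge\theta(\delta-1)$. Together with (3) this yields $(\delta-1)c_Lx/\mu>\theta(\delta-1)$. It follows that $\delta\ge2$ and $c_Lx>\theta\mu$. □

The proof uses a single rounded inequality, so one might expect the full procedure to do better. We now show that it does not.

In [7, 9], the polytope $A_n$ keeps the point $\frac12e$ alive for $n-1$ rounds, and a progression is started from that point afterwards. We run the two arguments at the same time, which allows the progression to start from $\frac23e$. The integer points of our example form a variant of Schreier's family [11] of sets $S$ with $|S|\le\min S$.

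**Theorem 3.2.** *For integers $1\le s\le n$ we have, as $n/s\to\infty$,*
$$\kappa(n,n-1+s)\le\frac13+O\!\left(\frac{\ln\ln(n/s)}{\ln(n/s)}\right).$$

*Proof.* Define
$$w_i:=\max\{i,s\},\qquad c_i:=1/w_i,\qquad h:=ce,\qquad K:=\lceil h(h+1)\rceil.$$
Note that $h=1+\sum_{i=s+1}^n1/i\ge\ln(n/s)$. Call $S\subseteq[n]$ *admissible* if $S=\emptyset$ or $|S|\le Kw_{\min S}$. Let $Q$ be the convex hull of the characteristic vectors of the admissible sets, and let $P:=\operatorname{conv}(Q\cup A_n)$. Since $A_n$ contains no vertex of the cube, $P_I=Q$.

If $S\ne\emptyset$ is admissible and $w:=w_{\min S}$, then the $j$-th smallest element $i$ of $S$ has $w_i\ge\max\{w,j\}$. Hence $c(S)\le\sum_{j=1}^{Kw}1/\max\{w,j\}$, and so
$$\max_{x\in Q}cx\le1+\ln K. \tag{4}$$

We apply Lemma 2.1 with
$$x^*:=\tfrac23e\in A_n,\qquad T:=n-1+s,\qquad\delta_t:=K\max\{n-t,s\}.$$
To check its hypothesis, let $ax\le\beta$ be an integral inequality valid for $P^{(t)}$ with $\beta<\delta_t$. Note that $\beta\ge0$. Put $R:=\{i\in[n]:i\ge n-t\}$.

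Every subset of $R$ with at most $\delta_t$ elements is admissible. If $a$ had $\delta_t$ positive entries in $R$, we would get $\beta\ge\delta_t$. So the set $S=\{i\in R:a_i>0\}$ has fewer than $\delta_t$ elements and is itself admissible. Therefore
$$a\chi^R\le a\chi^S\le\beta.$$
If $t\ge n$, then $\chi^R=e$, and $ax^*\le\beta$ follows. If $t\le n-1$, then $|R|=t+1$, and by Lemma 1.1 the point $y:=e-\frac12\chi^R$ lies in $A_n^{(t)}\subseteq P^{(t)}$. Thus $ay\le\beta$, and the identity
$$\tfrac23e=\tfrac23y+\tfrac13\chi^R$$
gives $ax^*\le\beta$ in this case too.

We have
$$\sum_{t=1}^T\frac1{\delta_t}=\frac1K\Big(\sum_{i=1}^{n-1}\frac1{w_i}+1\Big)\le\frac{h+1}K\le\frac1h.$$
By Lemma 2.1, $P^{(T)}$ contains a point $x$ with $cx\ge\frac23(h-1)$. For $\kappa=\kappa(n,T)$, (1) and (4) now imply
$$\tfrac23(h-1)\le\kappa(1+\ln K)+(1-\kappa)h.$$
For large $h$ this gives
$$\kappa\le\frac{h+2}{3(h-1-\ln K)}=\frac13+O\Big(\frac{\ln h}h\Big).\qquad\square$$

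Since $\kappa(n,t)$ is non-decreasing in $t$, the two theorems identify the whole range in which the answer is one third.

**Corollary 3.3.** *Let $t=t(n)\ge n-1$. Then $\kappa(n,t)\to\frac13$ as $n\to\infty$ if and only if $t=n+o(n)$.*

The bound of Theorem 3.1 exceeds the bound $1-n/(t+1)$ from [1] for $n-1\le t<2n-1$, and the latter is stronger for $t>2n-1$. We do not determine the asymptotic value of $\kappa(n,\lfloor\alpha n\rfloor)$ for fixed $\alpha>1$.

## 4. Estimating integrality gaps from the number of rounds

We begin with packing. The worst examples, up to the additive constant, turn out to be the polytopes of Lee, Sviridenko, and Vondrák [8] that are discussed in [9, Corollary 3.6].

**Theorem 4.1.** *For all $n\ge1$ and $t\ge2$,*
$$\frac n{2t-1}\le\Gamma_{\rm pack}(n,t)\le\frac n{2t-1}+11.$$

*Proof.* *Upper bound.* Let $P$ be monotone, $x\in P^{(t)}$, and $c\ge0$. If $e_i\notin P$, then coordinate $i$ vanishes on $P'$ and we may set $c_i=0$. Unless $c=0$, we can then scale so that $\max_{z\in P_I}cz=1$, and this forces $c\le e$. Put $s:=2t-1$ and $\gamma:=1600$, and partition $[n]$ into
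$$L:=\{i:c_i\le1/s\},\qquad M:=\{i:1/s<c_i\le\gamma/s\},\qquad H:=\{i:c_i>\gamma/s\}.$$
Clearly $c_Lx\le|L|/s$.

Sort $M$ by weight and cut it into $\lceil|M|/s\rceil$ consecutive blocks of size at most $s$. Consider a block $B$ with smallest weight $l$ and largest weight $u$. For $0<\theta\le u$ let $B_\theta:=\{i\in B:c_i\ge\theta\}$. The inequality $z(B_\theta)\le\lfloor1/\max\{\theta,l\}\rfloor$ is valid for $P_I$, so $x$ satisfies it by Corollary 2.4(1). Hence
$$c_Bx=\int_0^ux(B_\theta)\,d\theta\le1+\ln(u/l).$$
The intervals $[l,u]$ of different blocks have disjoint interiors and lie in $[1/s,\gamma/s]$. Summing over the blocks gives $c_Mx\le|M|/s+1+\ln\gamma$.

If $H\ne\emptyset$, then $s>\gamma$. Cut $H$ into $\lceil|H|/(2s)\rceil$ blocks of size at most $2s$. For a block $B$, put $a_i:=\lfloor sc_i/\gamma\rfloor$ on $B$ and $a_i:=0$ elsewhere. Then $az\le\lfloor s/\gamma\rfloor$ is valid for $P_I$. By Corollary 2.4(2), its depth is at most
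$$1+14\sqrt{2s^2/\gamma}<1+0.495\,s<t.$$
On $B$ we have $sc_i/\gamma>1$ and thus $a_i\ge sc_i/(2\gamma)$. It follows that $c_Bx\le(2\gamma/s)\,ax\le2$. Summing over the blocks gives $c_Hx\le|H|/s+2$.

Altogether, $cx\le n/s+3+\ln\gamma<n/s+11$.

*Lower bound.* We may assume that $n>2t-1$. Put $d:=t-1$ and
$$P:=\{x\in[0,1]^n:x(S)\le\tfrac12(d+|S|)\ \text{ for all } S\subseteq[n]\text{ with }|S|>d\}.$$
This polytope is monotone, and its integer points are the vectors $\chi^S$ with $|S|\le d$.

We adapt the half-integral argument of [4, Lemma 7.2] to show that, for $0\le j\le d$, the polytope $P^{(j)}$ contains $y^S:=\frac12(e+\chi^S)$ whenever $|S|\le d-j$. This is clear for $j=0$. Let $j\ge1$ and $|S|\le d-j$, and let $ax\le b$ be valid for $P^{(j-1)}$ with $a\in\mathbb Z^n$.

If $a_i\ge1$ for some $i\notin S$, then $b\ge ay^{S\cup\{i\}}\ge ay^S+\frac12$. As $ay^S\in\frac12\mathbb Z$, this gives $\lfloor b\rfloor\ge ay^S$. Otherwise the set $U$ of positive entries of $a$ is contained in $S$. Then $\chi^U\in P_I$ and $ay^S\le a\chi^U\le\lfloor b\rfloor$. This completes the induction, and in particular $\frac12e\in P^{(d)}$.

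For the last round, let $ax\le b$ be valid for $P^{(d)}$ with $a\in\mathbb Z^n$, and put $\beta:=\lfloor b\rfloor\ge0$. If $\beta<d$, then $a$ has fewer than $d$ positive entries, and so $ae\le\beta$. If $\beta\ge d$, we use $ae\le2b<2\beta+2$, which gives $ae\le2\beta+1$. In both cases $\frac d{2d+1}\,ae\le\beta$. Hence $\frac d{2d+1}e\in P^{(t)}$, and the objective $c=e$ has gap at least $n/(2d+1)=n/(2t-1)$. □

For covering, the lower bound comes from an arithmetic progression, in the manner of [4, Lemma 2.1]. The upper bound follows the plan of Theorem 3.1, except that the set $L$ is chosen by the greedy rule for the knapsack problem.

**Theorem 4.2.** *For all $n\ge1$ and $t\ge1$,*
$$\frac n{4t}\le\Gamma_{\rm cov}(n,t)\le\frac n{4t}+5.$$

*Proof.* *Upper bound.* Let $P$ be up-monotone, $x\in P^{(t)}$, $c\ge0$, and $V>cx$. Define
$$w:=4V/t,\qquad a_i:=\lceil c_i/w\rceil,\qquad p_i:=a_ix_i.$$
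We claim that there is a set $L\subseteq[n]$ with
$$p(L)<t\qquad\text{and}\qquad c([n]\setminus L)\le\frac{n+3}{4t}\,V. \tag{5}$$
Given such a set, $x$ violates the inequality $a_Lz\ge t$. By Lemma 2.2 this inequality is not valid for $P_I$, so some integer point $z\in P$ has $a_Lz<t$. Then
$$cz\le w\,a_Lz+c([n]\setminus L)\le\Big(4+\frac{n+3}{4t}\Big)V\le\Big(\frac n{4t}+5\Big)V.$$
Letting $V$ decrease to $cx$ gives the bound.

It remains to prove (5). If $p([n])<t$, take $L=[n]$. Otherwise, number the coordinates so that those with $p_i=0$ come first and the others follow by non-increasing $c_i/p_i$. Let $j$ be the first index with $p([j])\ge t$, and put
$$L:=[j-1],\qquad\pi:=c_j/p_j,\qquad m_i:=\min\{c_i,\pi p_i\}.$$
Then $m_i=\pi p_i$ for $i\le j$ and $m_i=c_i$ for $i\ge j$. Hence
$$c([n]\setminus L)+\pi t\le m_j+\sum_{i=1}^nm_i. \tag{6}$$

If $c_i\le w$, then $a_i\le1$, and so $m_i\le\sqrt{\pi c_ix_i}$. If $c_i>w$, then $a_i\le2c_i/w$, and so $m_i\le2\pi c_ix_i/w$. Let $V_1$ and $V_2$ be the sums of $c_ix_i$ over the indices of the first and second kind, so that $V_1+V_2\le V$.

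On the right of (6), one index is counted twice and all others once. The squared multiplicities therefore sum to $n+3$. By the Cauchy-Schwarz inequality and then the inequality of arithmetic and geometric means, the right-hand side of (6) is at most
$$\sqrt{(n+3)\pi V_1}+\frac{4\pi V_2}w\ \le\ \frac{n+3}{4t}V+\pi t\,\frac{V_1}V+\pi t\,\frac{V_2}V\ \le\ \frac{n+3}{4t}V+\pi t.$$
This proves (5).

*Lower bound.* We may assume that $n>4t$. Put $k:=\lceil n/2\rceil$ and
$$P:=\{x\in[0,1]^n:x(S)\ge1/n\ \text{ for all } S\subseteq[n]\text{ with }|S|=k\}.$$
This polytope is up-monotone, and its integer points are those with fewer than $k$ zeros. Let $\lambda_j:=(j+1/n)/k$, which is less than $1$ for $j\le t$. We claim that $[\lambda_j,1]^n\subseteq P^{(j)}$ for $0\le j\le t$.

This is clear for $j=0$. Let $j\ge1$ and $y\in[\lambda_j,1]^n$. Let $ax\ge b$ be valid for $P^{(j-1)}$ with $a\in\mathbb Z^n$, and let $U$ be the set of positive entries of $a$. If $|U|\ge k$, we use $y-\frac1k\chi^U\in P^{(j-1)}$ to get $ay\ge b+1\ge\lceil b\rceil$. If $|U|<k$, then $e-\chi^U$ lies in $P_I$ and minimizes $ax$ over the cube, so again $ay\ge\lceil b\rceil$. This proves the claim.

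Since $k(n-k+1)\ge n(n+2)/4$, the objective $c=e$ has gap at least
$$\frac{n-k+1}{n\lambda_t}=\frac{k(n-k+1)}{nt+1}\ge\frac{n(n+2)}{4t(n+1)}\ge\frac n{4t}.\qquad\square$$

For every fixed $\varepsilon>0$, then, $\lceil\varepsilon n\rceil$ rounds reduce the integrality gap of every packing or covering polytope in the cube to $O(1+1/\varepsilon)$, independently of the weights. We have not tried to optimize the additive constants $11$ and $5$.
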